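\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf R}
\newcommand{\F}{\mathcal F}

\title{A short proof of the face integral formula for the normal probability
content of a polyhedron in general position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Koyama on the standard
normal probability content of a polyhedron in general position.
Take any set of facets with a common point, and differentiate the probability
once in the constant term of each corresponding inequality.
The theorem says that the result is the integral of the normal density over
the common face, divided by the square root of a Gram determinant.
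It holds for all coefficients near the given ones, and the polyhedron may be
unbounded.
We also prove Koyama's inclusion--exclusion identity for faces under the same
hypothesis.
The proof consists of one induction, one compactness argument, and one
application of Fubini's theorem.

\noindent{\bf keyword\/:}
Holonomic Gradient Method, Inclusion--Exclusion Identity, General Position
\end{abstract}

\section{Introduction}
The holonomic gradient method (HGM), which grew out of \cite{NNNOSTT},
evaluates an integral with parameters by following a solution of a system of
differential equations along a path.
To run it, one must know the system, and also the values of the integral and of
some of its derivatives at the start of the path.
For the normal probability content of a polyhedron in general position, the
system was found by Koyama \cite{K16}.
The initial values come from the main theorem of \cite{K15}, which identifies
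the required derivatives with integrals over faces.

In this paper, we prove that theorem (Theorem \ref{thm:main}) and the
accompanying inclusion--exclusion identity for faces (Theorem \ref{thm:IE})
directly from the definitions.
No result on polyhedra is quoted in the proofs.

The argument in \cite{K15} has three parts.
First, each face is treated as a new polyhedron: its redundant inequalities are
removed, its simplicial complex is determined, and Edelsbrunner's
inclusion--exclusion identity \cite{E95} is applied to it.
Second, several results of \cite{K16} are combined to show that the complex
survives a perturbation of the coefficients.
Third, every term of the inclusion--exclusion sum is differentiated, by three
lemmas involving changes of coordinates and induced Riemannian metrics, and the
terms are added up again by the identity for faces.

We replace the first part by a single induction which covers the polyhedron and
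all its faces at once.
For the second part, we observe that general position provides, on each face,
a point where all the other inequalities are strict.
These points give both the linear independence of the normals and the
persistence of the faces, and compactness excludes new faces.
For the third part, we differentiate the face integrals themselves, one
variable at a time.
Thus no term is differentiated separately, and the main theorem needs the
inclusion--exclusion identity only for the whole polyhedron.

Several of the ingredients are known.
The identity for a polyhedron is due to Edelsbrunner \cite[Lemma 5.1]{E95} and
Naiman and Wynn \cite[Theorem 2]{NW97}.
Our induction, which reverses one violated inequality, follows Edelsbrunner's
proof as we recall it; we add an arbitrary convex set to the induction
hypothesis.
Its basic step is the additivity of the Euler characteristic of convex sets
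(see \cite{B02}).
The homogenization and the stability statement are Koyama's \cite{K16,K15}.
Derivatives of Gaussian probabilities of polyhedra in the constant terms,
including higher ones, were computed by Henrion and M\"oller \cite{HM12}.
For simple polytopes, the relation between such derivatives and integrals over
faces appears in \cite[Proposition 6.2]{KSW07}.
Mulgund \cite[Lemma 3.1 and Proposition 3.2]{M26} obtains first and second
derivatives by slicing and dominated convergence, and Lemma \ref{lem:step}
is that argument carried out inside a face of any dimension.
These results on derivatives concern the integral over the polyhedron itself.
Koyama's function is an alternating sum over a fixed complex, so to apply them
one would still need \cite[Theorem 6]{K16}, whose proof takes up the appendix
of that paper.
Here that theorem is the case $J=\emptyset$ of Theorem \ref{thm:IE}.
Our contribution is the short complete proof; the theorems are Koyama's.

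Section \ref{sec:prev} recalls the definitions.
Section \ref{sec:IE} treats the inclusion--exclusion identity and its
stability, and Section \ref{sec:diff} proves the main theorem.
In Section \ref{sec:HGM} we read off the initial values for the HGM.

\section{Summary of Previous Work}\label{sec:prev}
We take only definitions from \cite{K16,K15}.
Put $[n]=\{1,\dots,n\}$.
A parameter $(a,b)$ consists of a real $d\times n$ matrix $a$ with columns
$a_1,\dots,a_n$ and a vector $b\in\R^n$.
For $J\subset[n]$, put
\begin{align*}
f_j(a,b,x)&=a_j\cdot x+b_j,\\
V(J,a,b)&=\{x\in\R^d\mid f_j(a,b,x)=0\ (j\in J)\},\\
P_J(a,b)&=\{x\in V(J,a,b)\mid f_j(a,b,x)\geq0\ (j\in[n])\},\\
\F(a,b)&=\{J\subset[n]\mid P_J(a,b)\neq\emptyset\}.
\end{align*}
The family $\F(a,b)$ is closed under taking subsets.
Let $a_J$ be the matrix with columns $a_j$ $(j\in J)$.
We write $\alpha_J(a)=a_J^\top a_J$ for its Gram matrix and $|\alpha_J(a)|$ for
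the determinant, with $|\alpha_\emptyset(a)|=1$.

Fix a polyhedron $P=P_\emptyset(\tilde a,\tilde b)$ whose bounding half-spaces,
one for each facet, are given by $f_j(\tilde a,\tilde b,x)\geq0$.
Its abstract simplicial complex is $\F=\F(\tilde a,\tilde b)$.\footnote{This is
the nerve of the facets, as in \cite{K16}. The displayed definition in
\cite[Section 2]{K15} has the half-spaces in place of the facets, which is a
misprint.}
For $z=(x_0,x)\in\R\times\R^d$, put $\hat f_0(z)=x_0$ and
$\hat f_j(z)=\tilde a_j\cdot x+\tilde b_jx_0$ $(j\in[n])$.
The polyhedron $P$ is \emph{in general position} if, for every
$J\subset\{0,1,\dots,n\}$, the cone
\[
\hat P_J=\{z\mid \hat f_j(z)=0\ (j\in J),\ \hat f_j(z)\geq0\ (0\leq j\leq n)\}
\]
either equals $\{0\}$ or has dimension $d+1-|J|$.

Let $\rho(x)=(2\pi)^{-d/2}e^{-\|x\|^2/2}$.
Let $H(t)=1$ for $t\geq0$ and $H(t)=0$ for $t<0$.
The functions used in the HGM are
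\begin{align}
\varphi(a,b)&=\int_{\R^d}\rho(x)\sum_{F\in\F}\prod_{j\in F}
\bigl(H(f_j(a,b,x))-1\bigr)\,dx,\label{eq:phi}\\
g^J(a,b)&=\Bigl(\prod_{j\in J}\partial_{b_j}\Bigr)\varphi(a,b)
\qquad(J\in\F).\nonumber
\end{align}
Note that $\F$ stays fixed in \eqref{eq:phi} while $(a,b)$ varies.
We denote by $\mu$ the Euclidean volume on an affine subspace; on a single
point it is the unit mass.

\section{Inclusion--Exclusion Identity for Faces}\label{sec:IE}
We begin with an identity that holds for every system of linear inequalities.

\begin{proposition}\label{prop:IE}
For every parameter $(a,b)$, every $J\subset[n]$ and every $x\in V(J,a,b)$,
\begin{equation}\label{eq:IE}
\prod_{j\in[n]\setminus J}H(f_j(a,b,x))
=\sum_{J\subset F\in\F(a,b)}\ \prod_{j\in F\setminus J}
\bigl(H(f_j(a,b,x))-1\bigr).
\end{equation}
\end{proposition}
\begin{proof}
We drop $(a,b)$ from the notation.
Put $\chi(D)=1$ if the set $D$ is nonempty, and $\chi(\emptyset)=0$.
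For a convex set $D$ and an affine function $f$, we have
\begin{equation}\label{eq:chi}
\chi(D\cap\{f\geq0\})-\chi(D\cap\{f=0\})=\chi(D)-\chi(D\cap\{f\leq0\}),
\end{equation}
because each side is $1$ if $D$ is nonempty and $f>0$ on $D$, and is $0$
otherwise.
For a convex set $C$ and $S\subset[n]$, put
\[
E(C,S)=\sum_{I\subset S}(-1)^{|I|}
\chi\bigl(C\cap\{f_j=0\ (j\in I),\ f_j\geq0\ (j\in S)\}\bigr).
\]
We claim that if $x\in C$ and $f_j(x)<0$ for all $j\in S$, then $E(C,S)$ is $1$
for $S=\emptyset$ and $0$ otherwise.
The case $S=\emptyset$ is clear.
Otherwise choose $k\in S$ and put $T=S\setminus\{k\}$.
Pair the terms $I$ and $I\cup\{k\}$ for $I\subset T$, and apply \eqref{eq:chi}
with $f=f_k$ to each pair.
This gives
\[
E(C,S)=E(C,T)-E(C\cap\{f_k\leq0\},T).
\]
Both convex sets on the right contain $x$.
By induction on $|S|$ the two terms are equal, and the claim follows.

Now take $S=\{j\mid f_j(x)<0\}$, which is disjoint from $J$, and
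$C=V(J)\cap\{f_j\geq0\ (j\notin S)\}$.
The nonzero terms on the right of \eqref{eq:IE} are those with $F=J\cup I$,
$I\subset S$ and $P_{J\cup I}\neq\emptyset$, and such a term equals
$(-1)^{|I|}$.
Their sum is $E(C,S)$.
By the claim, this is the left hand side of \eqref{eq:IE}.
\end{proof}

\begin{example}
For the triangle with $f_1=1-x_1-x_2$, $f_2=x_1$, $f_3=x_2$ and $J=\{1\}$,
the identity says that $H(x_1)H(x_2)=H(x_1)+H(x_2)-1$ on the line $x_1+x_2=1$.
At a point of this line with $x_1<0$, we have $S=\{2\}$, the set $C$ is the part
of the line where $x_2\geq0$, and $E(C,S)=1-1$.
\end{example}

Next we let the parameter move.
Let $U$ be the interior of the set of parameters $(a,b)$ such that
\begin{itemize}
\item[(i)] $\F(a,b)=\F$;
\item[(ii)] for each $J\in\F$, the vectors $a_j$ $(j\in J)$ are linearly
independent.
\end{itemize}

\begin{lemma}\label{lem:stable}
If $P$ is in general position, then $(\tilde a,\tilde b)\in U$.
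\end{lemma}
\begin{proof}
Suppose $J\subset[n]$ and $\hat P_J\neq\{0\}$.
For each $k\in\{0,\dots,n\}\setminus J$, general position shows that
$\hat P_{J\cup\{k\}}$ is a proper subset of $\hat P_J$.
Thus $\hat f_k>0$ at some point of $\hat P_J$.
Add these points over all such $k$, and rescale the sum to the form $(1,y_J)$.
Then
\begin{equation}\label{eq:y}
f_j(\tilde a,\tilde b,y_J)=0\quad(j\in J),\qquad
f_j(\tilde a,\tilde b,y_J)>0\quad(j\in[n]\setminus J).
\end{equation}
In particular $J\in\F$.
Conversely, $J\in\F$ implies $\hat P_J\neq\{0\}$, since
$(1,x)\in\hat P_J$ for $x\in P_J(\tilde a,\tilde b)$.
It remains to check (i) and (ii) near $(\tilde a,\tilde b)$ for each of the
finitely many sets $J$.

Let $J\in\F$.
For $k\in J$, the vector $y_{J\setminus\{k\}}-y_J$ is orthogonal to $\tilde a_j$
for $j\in J\setminus\{k\}$, but not to $\tilde a_k$.
Hence the $\tilde a_j$ $(j\in J)$ are linearly independent, and so are the $a_j$
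$(j\in J)$ for $a$ near $\tilde a$.
The point
\[
y_J-a_J\,\alpha_J(a)^{-1}\bigl(f_j(a,b,y_J)\bigr)_{j\in J}
\]
lies in $V(J,a,b)$, and it tends to $y_J$ as $(a,b)\to(\tilde a,\tilde b)$.
The strict inequalities in \eqref{eq:y} persist, so $J\in\F(a,b)$ near
$(\tilde a,\tilde b)$.

Let $J\notin\F$, so that $\hat P_J=\{0\}$.
Suppose there were points $x^{(m)}\in P_J(a^{(m)},b^{(m)})$ with
$(a^{(m)},b^{(m)})\to(\tilde a,\tilde b)$.
A limit point of the unit vectors $(1,x^{(m)})/\|(1,x^{(m)})\|$ would then be a
nonzero element of $\hat P_J$.
Hence $J\notin\F(a,b)$ near $(\tilde a,\tilde b)$.
\end{proof}

\begin{theorem}\label{thm:IE}
Let $P$ be in general position.
Then $U$ is a neighborhood of $(\tilde a,\tilde b)$, and for all $J\in\F$,
$(a,b)\in U$ and $x\in V(J,a,b)$,
\[
\prod_{j\in[n]\setminus J}H(f_j(a,b,x))
=\sum_{J\subset F\in\F}\ \prod_{j\in F\setminus J}\bigl(H(f_j(a,b,x))-1\bigr).
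\]
\end{theorem}
\begin{proof}
Combine Lemma \ref{lem:stable}, condition (i) and Proposition \ref{prop:IE}.
\end{proof}

\section{Derivatives of the Probability Content}\label{sec:diff}
For $J\in\F$ and $(a,b)\in U$, define the face integral
\[
G^J(a,b)=\frac{1}{\sqrt{|\alpha_J(a)|}}\int_{V(J,a,b)}\rho(x)
\prod_{j\in[n]\setminus J}H(f_j(a,b,x))\,\mu(dx).
\]
One differentiation takes us from a face to one of its facets.

\begin{lemma}\label{lem:step}
Let $K\in\F$, $k\in K$ and $J=K\setminus\{k\}$.
Then $\partial_{b_k}G^J=G^K$ on $U$.
\end{lemma}
\begin{proof}
Fix $(a,b)\in U$ and drop it from the notation.
By (ii), the component of $a_k$ orthogonal to all $a_j$ $(j\in J)$ has the form
$cu$ with $c>0$ and $\|u\|=1$.
Subtracting from $a_k$ a combination of the other columns of $a_K$ does not
change the Gram determinant, so $|\alpha_K|=c^2|\alpha_J|$.
The map $(x,t)\mapsto x+tu$ is an isometry from $V(K)\times\R$ onto $V(J)$, and
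$f_k(x+tu)=ct$.
Put
\[
q(t)=\int_{V(K)}\rho(x+tu)\prod_{j\in[n]\setminus K}H(f_j(x+tu))\,\mu(dx).
\]
Replacing $b_k$ by $b_k+h$ affects only the factor $H(f_k)$ in $G^J$.
By Fubini's theorem, the new value of $G^J$ is
\[
\frac{1}{\sqrt{|\alpha_J|}}\int_{-h/c}^{\infty}q(t)\,dt.
\]
If $q$ is continuous at $0$, the derivative at $h=0$ is
$q(0)/(c\sqrt{|\alpha_J|})=G^K$, as required.

To check continuity, fix $x\in V(K)$.
The product in the integrand of $q$ is constant for small $|t|$ if $f_j(x)>0$
for all $j\notin K$, and also if $f_j(x)<0$ for some $j\notin K$.
Any other $x$ lies in $P_{K\cup\{\ell\}}$ for some $\ell\notin K$.
In that case $K\cup\{\ell\}\in\F$ by (i), so $V(K\cup\{\ell\})$ has codimension
one in $V(K)$ by (ii).
These exceptional points therefore form a $\mu$-null set.
Finally, $\beta=x\cdot u$ is constant on $V(K)$, and
$\rho(x+tu)=e^{-\beta t-t^2/2}\rho(x)\leq e^{\beta^2/2}\rho(x)$.
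Dominated convergence gives $q(t)\to q(0)$ as $t\to0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $P$ be in general position.
Then $U$ is a neighborhood of $(\tilde a,\tilde b)$, and for all $J\in\F$ and
$(a,b)\in U$,
\[
g^J(a,b)=\frac{1}{(2\pi)^{d/2}\sqrt{|\alpha_J(a)|}}
\int_{V(J,a,b)}e^{-\|x\|^2/2}\prod_{j\in[n]\setminus J}H(f_j(a,b,x))\,\mu(dx).
\]
The derivatives defining $g^J$ exist on $U$ and may be taken in any order.
\end{theorem}
\begin{proof}
The case $J=\emptyset$ of Theorem \ref{thm:IE} shows that
$\varphi=G^\emptyset$ on the open set $U$, which contains
$(\tilde a,\tilde b)$.
Every subset of $J$ belongs to $\F$.
Adding the elements of $J$ one at a time, in any order, and applying
Lemma \ref{lem:step} at each step, we obtain $g^J=G^J$.
\end{proof}

\section{Holonomic Gradient Method}\label{sec:HGM}
The explicit description of $U$ shows that it is large enough to give the
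initial values of \cite[Section 5]{K15}.
The values below differ from the ones displayed there by the factor
$(2\pi)^{-d/2}$ contained in \eqref{eq:phi}.

\subsection{The Bounded Case}
Let $P$ be bounded and in general position.
For $t>0$ we have $P_J(a,tb)=tP_J(a,b)$, so the map $(a,b)\mapsto(a,tb)$
preserves (i), (ii) and hence $U$.
Theorem \ref{thm:main} gives, for $J\in\F$,
\[
g^J(\tilde a,t\tilde b)=\frac{t^{d-|J|}}{\sqrt{|\alpha_J(\tilde a)|}}
\int_{P_J(\tilde a,\tilde b)}\rho(tx)\,\mu(dx).
\]
As $t\to+0$, this tends to $(2\pi)^{-d/2}|\alpha_J(\tilde a)|^{-1/2}$ if $|J|=d$,
and to $0$ otherwise.
The limit is $g^J(\tilde a,0)$.
Indeed, by (ii), each nonconstant term of $\varphi(\tilde a,b)$ is up to sign a
nonsingular normal distribution function evaluated at $(-b_j)_{j\in F}$, and is
therefore smooth in $b$.

\subsection{The Simplicial Cone Case}
Let $n=d$ and let $\tilde a$ be invertible.
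Then $\hat f_0,\dots,\hat f_d$ are linearly independent, so $P$ is in general
position.
The complex $\F$ contains every subset of $[d]$, and $U$ consists of all $(a,b)$
with $a$ invertible.
For an invertible diagonal matrix $a$, each face $P_J(a,0)$ is an orthant of
dimension $d-|J|$, and Theorem \ref{thm:main} gives
\[
g^J(a,0)=\frac{1}{(2\pi)^{|J|/2}\,2^{d-|J|}\prod_{j\in J}|a_{jj}|}.
\]

\end{document}
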